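# Minimax Rates of Conditional Mutual Information Estimation for Arbitrary Conditioning Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional mutual information $I(X;Y|Z)$ is a standard measure of dependence in feature selection and causal discovery. Known rates for its estimation rely on a smooth joint density, although the conditioning variable is often discrete, clustered, or concentrated on a thin set. We find the minimax rate when $Z$ has an arbitrary distribution on a cube, and only the conditional density of $(X,Y)$ is $s$-Hölder and bounded away from zero. For every $s>0$ and all dimensions, the minimax root mean square error has exact order
$$n^{-1/2}+n^{-4s/(4s+d)}+(n\ln n)^{-2s/d_z},\qquad d=d_x+d_y+d_z .$$
Thus an irregular conditioning variable slows estimation if and only if $d_z>d_x+d_y+4s$. The optimal estimator combines a multiscale choice of neighbors with signed weights that imitate a sample of size $n\ln n$. We also find the optimal exponent for heavy tailed $Z$.

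## I. Introduction

Conditional mutual information measures what one variable reveals about another once a third is known. It is used to select features [1] and to test conditional independence in causal discovery [2]. It is a combination of conditional entropies, each of which is the Bayes risk of a prediction problem under logarithmic loss. In these applications $Z$ collects many heterogeneous features, so its distribution may be very irregular even when its effect on $(X,Y)$ is smooth. The relevant earlier work falls into three groups.

The first group uses nearest neighbor counts. The estimator of Kraskov, Stögbauer and Grassberger [3] was adapted to conditioning in [4], and to mixed and general distributions in [5], [6]. The last two papers prove consistency under regularity conditions, but give no minimax rates.

The second group expands the functional around an estimate of the joint density. For an $s$-smooth density in dimension $d$ that is bounded away from zero, a first order expansion has error $n^{-1/2}+n^{-2s/(2s+d)}$ [7]. Higher order expansions lead to the classical optimal rate $n^{-1/2}+n^{-4s/(4s+d)}$ [8]–[10]. Applied to our problem, these results require $Z$ itself to have a smooth density.

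The third group avoids such smoothness, for quadratic and bilinear functionals of regression functions. Nearest neighbors estimate the residual variance of a Lipschitz regression with error $n^{-1/2}+n^{-2/d_z}$ [11]. For covariate densities bounded above and below, the rate $n^{-1/2}+n^{-2s/d_z}$ is obtained in [12], [13]. It is also the optimal rate for variance estimation on a fixed grid [14]. For random covariates, the standard lower bound [15] has the smaller, classical order.

These results leave open how accurately conditional mutual information can be estimated without assumptions on the distribution of $Z$. We answer this question with the following contributions.

Firstly, we construct an estimator with error $n^{-1/2}+n^{-4s/(4s+d)}+n^{-2s/d_z}$ for every $s>0$ and every distribution of $Z$. Local polynomial fits can be arbitrarily ill conditioned in this generality. We avoid them by selecting neighbors that reproduce polynomials with bounded coefficients.

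Secondly, we prove a minimax lower bound whose last term is $(n\ln n)^{-2s/d_z}$. It is polynomially larger than the classical rate when $d_z>d_x+d_y+4s$.

Thirdly, we attain this lower bound, including its logarithm. To our knowledge, this is the first exact minimax rate for conditional mutual information with an unrestricted conditioning distribution.

Section II presents the first estimator and the lower bound, and Section III closes the gap between them. Section IV treats heavy tails, Section V gives examples, and Section VI concludes. The main text outlines the arguments, and the Appendices contain the full proofs.

## II. Stencil Estimator

The variable $X$ takes values in $[0,1]^{d_x}$. We allow $d_x=0$, meaning a fixed finite alphabet with at least two letters. The same convention applies to $Y$. Put $W=(X,Y)$, $d_w=d_x+d_y$ and $d=d_w+d_z$, where $d_z\ge1$. Integrals $dw$ and the conditional density $p(w|z)$ refer to the uniform probability measure.

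Let $\ell=\lceil s\rceil-1$. The Hölder norm $\|p\|_{C^s}$ is the largest of the sup norms of the derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$. Derivatives are taken in all continuous coordinates of $(w,z)$.

**Assumption 1.** For given $s>0$ and $B>1$:

(a) $Z$ has an arbitrary distribution $P_Z$ on $[0,1]^{d_z}$;

(b) $p$ is defined for all $z\in[0,1]^{d_z}$, and $\|p\|_{C^s}\le B$;

(c) $p\ge1/B$.

Given $n$ i.i.d. observations, let $\mathcal R_n$ be the minimax root mean square error for $I(X;Y|Z)$ under Assumption 1, and write
$$r_n=n^{-1/2}+n^{-4s/(4s+d)}+(n\ln n)^{-2s/d_z}.$$

We estimate the more general functional
$$\Theta=\mathbb E\int\phi(p(w|Z))\,dw,\qquad \phi\in C^4[1/B,B].$$
For $\phi(v)=v\ln v$, the conditional mutual information is this functional for $(X,Y)$, minus those for $X$ and for $Y$. The two marginals satisfy Assumption 1 in no larger dimension. It therefore suffices to prove upper bounds for $\Theta$. Constants $c,C$ may depend on $s,B,\phi$, the dimensions and the alphabets, but never on $n$ or $P_Z$.

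A *scale* is a number $t\in\{1,\frac12,\frac14,\dots\}$, and a *$t$-cube* is a dyadic cube of side $t$. A *$t$-cell* in the space of $W$ is a $t$-cube in the continuous coordinates, together with one letter for each finite coordinate. Let $K_t$ be the kernel of the orthogonal projection onto functions that are polynomials of degree at most $\ell$ on each $t$-cell. By scaling and Taylor's theorem,
$$|K_t(w,w')|\le Ct^{-d_w}\mathbf 1(w,w'\text{ share a }t\text{-cell}),\qquad \Big|\int K_t(w,w')p(w'|z)\,dw'-p(w|z)\Big|\le Ct^s. \tag{1}$$

Let $D$ be the dimension of the space of polynomials in $z$ of degree at most $\ell$. A set $S$ of at most $D$ observations is a *stencil* for $z$ if there are coefficients $c_j\in[-1,1]$ such that $\sum_{j\in S}c_jf(Z_j)=f(z)$ for all these polynomials $f$. For $s\le1$, a stencil is simply one neighbor. From $k$ disjoint stencils in the $t$-cube of $z$, we form the local estimate
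$$\tilde p(w)=\frac1k\sum_{l=1}^k\sum_{j\in S_l}c_jK_t(w,W_j). \tag{2}$$
Stencils and coefficients are always chosen by a fixed measurable rule that ignores the responses $W_j$.

Stencils exist for any configuration of points. The first part of the next lemma iterates the barycentric spanner construction [16].

**Lemma 1.** (a) From any finite family of points, one can remove at most $kD$ members so that either none remains, or the removed members form $k$ disjoint sets, each of which is a stencil for every remaining member.

(b) Let $Z,Z_1,\dots,Z_m$ be i.i.d., and fix a partition of their sample space into $\mathcal N$ parts. The probability that $Z$ lacks $k$ disjoint stencils among the $Z_j$ in its own part is at most $kD\mathcal N/(m+1)$.

*Proof.* Map each point to its vector of monomials in $\mathbb R^D$. Among these vectors choose a basis of their span with maximal absolute determinant. By Cramer's rule, every vector has coordinates in $[-1,1]$ in this basis. Removing such a basis $k$ times proves (a). Applying (a) in each part shows that at most $kD\mathcal N$ of the $m+1$ points lack $k$ disjoint stencils among the others. Exchangeability gives (b). ∎

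We now define the estimator. A separate sample provides a pilot estimate $\hat p\in[1/B,B]$, specified in Appendix A. Put $u=p-\hat p$ and $a_q=\phi^{(q)}(\hat p)/q!$. As in [8], [9], we expand to third order:
$$\Big|\Theta-\sum_{q=0}^3\Theta_q\Big|\le C\iint u^4\,dw\,dP_Z,\qquad \Theta_q=\iint a_qu^q\,dw\,dP_Z. \tag{3}$$
We estimate $\Theta_0+\Theta_1$ by the sample mean of $a_1(W_i,Z_i)+\int(a_0-a_1\hat p)(w,Z_i)\,dw$.

Fix $q\in\{2,3\}$. Write $\hat p_i,u_i,A_i$ for the sections of $\hat p,u,a_q$ at $Z_i$. Suppose that observation $i$, called a *query*, has $q$ local estimates $\tilde p_{ir}$ built from disjoint sets of other observations. Set $\tilde u_{ir}=\tilde p_{ir}-\hat p_i$ and $d\eta_i=d\delta_{W_i}-\hat p_i\,dw$, and define
$$F_i=\sum_{r=1}^q\int A_i\prod_{r'\ne r}\tilde u_{ir'}\,d\eta_i-(q-1)\int A_i\prod_{r=1}^q\tilde u_{ir}\,dw. \tag{4}$$
The use of independent estimates to cancel first order bias follows [12], [13].

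To assign the stencils, take a base scale $h\ge n^{-1/d_z}$, and let
$$M=qD2^{d+1},\qquad k_t=\lceil nh^dt^{-d_w}\rceil .$$
Initially all observations are active. For $t=h,2h,\dots,1$:

1. In each $t$-cube, divide the active observations into groups of size $Mk_t$, with at most one smaller group.
2. Apply Lemma 1(a) to each group with $qk_t$ in place of $k$. The removed observations stay active.
3. Every other member of the group becomes a query. Compute its $F_i$ from $q$ batches of $k_t$ stencils, using the same batches throughout the group. Set $t_i=t$ and deactivate it.

Observations still active at the end receive $F_i=0$ and $t_i=2$. The estimate of $\Theta_q$ is $n^{-1}\sum_iF_i$. We add the estimates of the four terms, clip the sum to $[-\|\phi\|_\infty,\|\phi\|_\infty]$, and take the median of five copies computed on disjoint data.

**Theorem 1.** Under Assumption 1, with the parameters chosen in Appendix A, the stencil estimator has root mean square error
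$$O\big(n^{-1/2}+n^{-4s/(4s+d)}+n^{-2s/d_z}\big).$$

*Proof.* (Outline) A query served at scale $t$ has bias $O(t^{2s})$. Whatever the configuration of the $Z_i$, only $O(n(h/t)^d+t^{-d_z})$ observations reach that scale. Groups at one scale are disjoint, which controls the variance. The requirement $h\ge n^{-1/d_z}$ produces the third term. Appendix A gives the details. ∎

The next theorem shows that a term of this kind is unavoidable.

**Theorem 2.** For all large $n$, $\mathcal R_n\ge c\,r_n$. The same lower bound holds for $\Theta$ whenever $\phi''(1)\ne0$.

*Proof.* (Outline) Place $Z$ on about $n\ln n$ sites of unequal mass. At some sites, give $X$ and $Y$ a dependence of size $(n\ln n)^{-s/d_z}$ with a random sign. A site observed only once carries no evidence of dependence. We arrange the masses so that the evidence from all repeated observations cancels between two hypotheses, while the total masses of their dependent sites differ by a constant. Appendix B gives the details. ∎

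The moment matching in this proof comes from Wu and Yang [17]. It was transferred to smooth densities through disjoint bumps in [18], [19], and used for discrete covariates in [20]. In our construction, both hypotheses have the same prior on $P_Z$, and only the set of dependent sites changes.

The first two terms of the lower bound hold even if $P_Z$ is known to be uniform. Hence the stencil estimator is optimal when $d_z\le d_w+4s$, and an arbitrary unknown $P_Z$ then costs only a constant factor. The third term uses very unequal masses. We make no claim that it is a lower bound for the smaller model of [12], [13], in which $P_Z$ has a density bounded above and below.

## III. Reweighted Stencil Estimator

When $d_z>d_w+4s$, Theorems 1 and 2 differ by a power of $\ln n$. Removing it requires stencils in cubes of side $(n\ln n)^{-1/d_z}$, most of which contain no observation. We compensate with signed weights, an idea that goes back to species extrapolation [21], [22].

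For $\omega>0$, define
$$\gamma_\omega(N)=(-1)^N\frac{2\cdot4^N N!}{(2N+2)!}\,\omega^N,\qquad N=0,1,\dots$$
Given $N$ observations, put $\gamma=\gamma_\omega(N)$ and $\Gamma=|\gamma|+|1-\gamma|$. A *signed draw* with parameter $\omega$ returns an outcome $O$ and a weight $\xi$:

- With probability $|1-\gamma|/\Gamma$, the outcome is a uniformly chosen observation, and $\xi=\Gamma\operatorname{sign}(1-\gamma)$.
- Otherwise $O=\varnothing$ and $\xi=\Gamma\operatorname{sign}\gamma$.

Since $\gamma_\omega(0)=1$, this rule is well defined for an empty sample.

**Lemma 2.** Suppose that $N\sim\mathrm{Poi}(\mu)$ with $\mu>0$, and that the observations are i.i.d. with law $P$. Then $|\xi|\le e^{2\omega}$, and for every bounded $f$,
$$\mathbb E[\xi f(O)]=\vartheta f(\varnothing)+(1-\vartheta)\int f\,dP,\qquad\text{where}\quad 0\le\vartheta\le\min\Big\{1,\frac1{\omega\mu}\Big\}.$$

*Proof.* Conditioning on $N$ gives the identity with $\vartheta=\mathbb E\gamma_\omega(N)$. The power series of $\sin^2v/v^2$ shows that
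$$\vartheta=e^{-\mu}\,\frac{\sin^2\sqrt{\omega\mu}}{\omega\mu}.$$
From $\binom{2N}N\ge4^N/(2N+1)$ we get $|\gamma_\omega(N)|\le\omega^N/N!$. Hence $\Gamma\le1+2(e^\omega-1)\le e^{2\omega}$ for $N\ge1$, while $\Gamma=1$ for $N=0$. ∎

After reweighting, the outcome therefore has a genuine probability law, under which an observation is likely to be available as soon as $\mu\gg1/\omega$. The *reweighted estimator* uses such draws to supply the stencils for $\Theta_2$, and multiplies each $F_i$ by the product of the relevant weights. The other three terms are estimated as before. Appendix C gives the complete definition.

**Theorem 3.** Under Assumption 1, if $d_z>d_w+4s$, the reweighted estimator has root mean square error $O\big((n\ln n)^{-2s/d_z}\big)$.

*Proof.* (Outline) We share a total parameter of order $\ln n$ among the draws, so that the product of the weights is at most a small power of $n$. The strict inequality on $d_z$ lets the variance absorb this factor. Under the reweighted law, stencils are missing at scale $2^j(n\ln n)^{-1/d_z}$ with probability $O((j+1)2^{-jd_z/(2\kappa)})$, for any fixed $\kappa>1$. This decays faster than the bias factor $2^{2sj}$ grows if $\kappa<d_z/(4s)$. Appendix C gives the details. ∎

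If $d_z\le d_w+4s$, then $n^{-2s/d_z}\le n^{-4s/(4s+d)}$. Theorems 1–3 therefore cover all cases.

**Corollary 1.** For every $s>0$, $B>1$, $d_x,d_y\ge0$ and $d_z\ge1$,
$$\mathcal R_n\asymp n^{-1/2}+n^{-4s/(4s+d)}+(n\ln n)^{-2s/d_z}.$$
The same rate holds for $\Theta$ if $\phi''(1)\ne0$, and in particular for conditional entropy.

The statements about $\Theta$ do not require $W$ to be a pair. For a class label $W$, they give the exact rate $n^{-1/2}+(n\ln n)^{-2s/d_z}$ for estimating the Bayes risk under logarithmic loss. The choice $\phi(v)=v^2$ gives the same rate for squared loss. For binary labels, $s=1$ and $d_z\ge5$, the nearest neighbor bound $n^{-2/d_z}$ of [11] thus has the best possible exponent, but can be improved by exactly a factor of order $(\ln n)^{2/d_z}$.

## IV. Extension to Heavy Tailed Conditioning Variables

We now replace the bounded support by a moment condition. Let
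$$\varrho=\min\Big\{\frac12,\frac{4s}{4s+d},\frac{2s}{d_z}\Big\},\qquad \tau_*=\frac{\alpha}{\alpha+d_z}.$$

**Theorem 4.** Replace Assumption 1(a) by $\mathbb E\|Z\|_\infty^\alpha\le B$, where $\alpha>0$, and require (b) and (c) for all $z\in\mathbb R^{d_z}$. Let $\mathcal R_{n,\alpha}$ be the resulting minimax root mean square error.

(a) If $\tau_*>\varrho$, then $\mathcal R_{n,\alpha}\asymp r_n$.

(b) If $\tau_*\le\varrho$, then $c(n\ln n)^{-\tau_*}\le\mathcal R_{n,\alpha}\le Cn^{-\tau}$ for every fixed $\tau<\tau_*$.

Here the constants may also depend on $\alpha$ and $\tau$.

*Proof.* (Outline) We run the estimator separately on each unit cube and sum the errors with the Hölder argument of [19, Proposition 2]. For the lower bound, we move the sites of Theorem 2 into the tail. Appendix D gives the details. ∎

The minimax exponent is thus $\min\{\varrho,\tau_*\}$ for every $\alpha$. In case (b) we do not determine the subpolynomial factor.

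## V. Examples

The table evaluates Corollary 1 and Theorem 4. The classical rate consists of the first two terms of $r_n$. The last column gives a moment condition under which the minimax rate is unchanged for unbounded $Z$.

| $s$ | $(d_x,d_y,d_z)$ | Classical rate | Minimax rate | Moment condition |
|---|---|---|---|---|
| 1 | (1,1,2) | $n^{-1/2}$ | $n^{-1/2}$ | $\alpha>2$ |
| 1 | (1,1,6) | $n^{-1/3}$ | $n^{-1/3}$ | $\alpha>3$ |
| 1 | (1,1,10) | $n^{-1/4}$ | $(n\ln n)^{-1/5}$ | $\alpha>5/2$ |
| 1 | (0,0,10) | $n^{-2/7}$ | $(n\ln n)^{-1/5}$ | $\alpha>5/2$ |
| 2 | (1,1,20) | $n^{-4/15}$ | $(n\ln n)^{-1/5}$ | $\alpha>5$ |

For scalar $X,Y$ with a Lipschitz conditional density, the distribution of $Z$ starts to affect the rate at seven conditioning features. The parametric rate is attainable exactly when $s\ge d/4$, as in the classical setting.

## VI. Conclusion

We have determined the minimax rate for conditional mutual information and conditional entropy, for every smoothness order, with no restriction on the distribution of a bounded conditioning variable. We have also obtained the minimax exponent under moment conditions. The estimators use $s$ and $B$, and their constants have not been optimized. Adaptation to unknown smoothness and dependent observations are natural next questions.

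## Appendix A. Proof of Theorem 1: the error of the stencil estimator

We make three reductions.

- We may assume $4s\le d$. A smoother class is contained in one with $s=d/4$ and a larger $B$, for which $r_n\asymp n^{-1/2}$.
- We may use a fixed number of independent samples of size $n$, since splitting the data changes only constants.
- It suffices to bound the mean absolute error of one copy. If this is at most $r$, then the error of the median of five copies exceeds $v$ with probability at most $10(r/v)^3$. Its mean square is therefore at most $21r^2$.

### A. The pilot

Condition on the $Z_j$. The estimate (2) averages $k$ independent terms, whose absolute values and second moments are at most $Ct^{-d_w}$. By (1), Taylor's theorem in $z$, and the reproducing property of stencils,
$$\sup_w|\mathbb E\tilde p(w)-p(w|z)|\le Ct^s. \tag{5}$$
If $kt^{d_w}\ge1$, expanding the fourth moment also gives
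$$\mathbb E|\tilde p(w)-\mathbb E\tilde p(w)|^4\le C(kt^{d_w})^{-2}. \tag{6}$$

Choose a scale $b\asymp n^{-1/(2s+d)}$. Let $t(z)$ be the smallest scale $t\ge b$ at which the pilot sample contains $\lceil b^{-2s}t^{-d_w}\rceil$ disjoint stencils for $z$ in its $t$-cube. Define $\hat p(\cdot|z)$ by (2), clipped to $[1/B,B]$. If there is no such scale, set $\hat p(\cdot|z)=1$ and $t(z)=2$.

By Lemma 1(b), scale $t$ fails for an independent $Z$ with probability at most $Cb^{-2s}t^{-d}/n\le C(b/t)^d$. Since $4s\le d$,
$$\mathbb E\,t(Z)^{4s}\le b^{4s}+C\sum_{t\ge b}t^{4s}(b/t)^d\le Cb^{4s}\ln n .$$
Together with (5) and (6), this gives
$$\mathbb E\iint u^4\,dw\,dP_Z\le Cb^{4s}\ln n=O(r_n). \tag{7}$$
This bounds the remainder in (3). Given the pilot, the estimate of $\Theta_0+\Theta_1$ is an unbiased mean of bounded i.i.d. variables, so its error is $O(n^{-1/2})$.

### B. One group

In the next two lemmas, the conditioning points and the bounded functions $A_i,\hat p_i$ are fixed. Only the responses are random.

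**Lemma 3.** Consider a group of at most $Mk$ observations in a $t$-cube, whose queries share $q$ disjoint batches of $k$ disjoint stencils. Then
$$\Big|\mathbb EF_i-\int A_iu_i^q\,dw\Big|\le C\|A_i\|_\infty\,t^{2s}\big(\|u_i\|_1+t^s\big)^{q-2}, \tag{8}$$
$$\operatorname{Var}\Big(\sum_{\text{queries }i}F_i\Big)\le Ck\Big(1+\frac1{kt^{d_w}}\Big)^{q-1}. \tag{9}$$

*Proof.* We have $\mathbb E\,d\eta_i=u_i\,dw$. By (5), $\mathbb E\tilde u_{ir}=u_i+e_r$ with $\|e_r\|_\infty\le Ct^s$. Independence shows that $\mathbb EF_i$ is the integral of $A_i$ against
$$u_i^2-e_1e_2\quad(q=2),\qquad u_i^3-u_i(e_1e_2+e_1e_3+e_2e_3)-2e_1e_2e_3\quad(q=3).$$
This proves (8).

Each integral in (4) has $q$ random factors, counting $\eta_i$. Split each factor into its mean and its centered part, and sum over the queries. Apart from a constant, this produces a bounded number of components, each with $\nu\in\{1,\dots,q\}$ centered factors.

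Such a component is a sum over at most $(Mk)^\nu$ tuples of observations, whose entries come from disjoint index sets. The term of a tuple is a kernel $H(W_{j_1},\dots,W_{j_\nu})$, centered in each variable. We claim that
$$|H|\le C(kt^{d_w})^{1-\nu}\,\mathbf 1(\text{all }\nu\text{ responses share a }t\text{-cell}).$$
If the query factor is centered, then $H$ contains $\nu-1$ factors $k^{-1}c_jK_t$, and the claim follows from (1). Otherwise $H$ contains $\nu$ such factors. Integration over $w$ then contributes $Ct^{d_w}$, and summation over the queries contributes $Mk$, which again gives the claim.

The indicator has expectation at most $Ct^{(\nu-1)d_w}$. Centering does not increase second moments, and the centered terms of different tuples are orthogonal. The variance of the component is therefore at most
$$Ck^\nu(kt^{d_w})^{2-2\nu}t^{(\nu-1)d_w}=Ck(kt^{d_w})^{1-\nu}.$$
This proves (9). ∎

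### C. All scales

**Lemma 4.** For every configuration of the $Z_i$ and every fixed $\beta\in(0,d)$,
$$\frac1n\sum_it_i^\beta\le C\Big(h^\beta+\frac{\ln n}n\Big),\qquad \operatorname{Var}\Big(\frac1n\sum_iF_i\Big)\le\frac Cn\Big(1+\frac1{nh^d}\Big)^{q-1}.$$
Moreover, (8) holds for every $i$ with $t=t_i$.

*Proof.* Let $n_t$ be the number of observations active at the start of scale $t$, and let $n_2$ count those active at the end. There are at most $t^{-d_z}+n_t/(Mk_t)$ groups at scale $t$. Hence
$$n_{2t}\le qDk_tt^{-d_z}+2^{-d-1}n_t .$$
Put $v_t=n(h/t)^d+t^{-d_z}$. Then $n_h\le v_h$ and $k_tt^{-d_z}\le v_t\le2^dv_{2t}$. Induction gives
$$n_t\le Mv_t\le2Mn(h/t)^{d_z},$$
where the last step uses $nh^{d_z}\ge1$.

It follows that
$$\frac1n\sum_it_i^\beta\le M\sum_tt^\beta(h/t)^d+\frac Mn\sum_tt^{\beta-d_z}.$$
The first term is $O(h^\beta)$. The second is $O(h^\beta)$ if $\beta<d_z$, and $O(n^{-1}\ln n)$ otherwise.

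A group that contains a query has at least $k_t$ members. Groups at the same scale are independent, and $k_tt^{d_w}\ge nh^d$. By (9), the sum of the $F_i$ at scale $t$ has variance at most $Cn_t(1+1/(nh^d))^{q-1}$. We add the standard deviations over scales and use $\sum_t\sqrt{n_t}\le C\sqrt n$.

Finally, (8) is Lemma 3 when $t_i\le1$, and follows from boundedness when $t_i=2$. ∎

### D. Choice of the base scales

The average $n^{-1}\sum_i\int A_iu_i^q\,dw$ differs from $\Theta_q$ by $O(n^{-1/2})$ in mean absolute value. It remains to add the bias and standard deviation from Lemma 4.

For $q=2$, let $h$ be the smallest scale not below $\max\{n^{-2/(4s+d)},n^{-1/d_z}\}$. The error is at most
$$C\big(n^{-1/2}+h^{2s}+n^{-1}h^{-d/2}\big)\le C\big(n^{-1/2}+n^{-4s/(4s+d)}+n^{-2s/d_z}\big).$$

For $q=3$, let $h$ be the smallest scale not below
$$\max\{n^{-1/(2d)-1/(4s+d)},\ n^{-1/d_z}\}.$$
The standard deviation is at most $C(n^{-1/2}+n^{-3/2}h^{-d})=O(r_n)$. For the bias, Hölder's inequality gives
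$$\frac1n\sum_it_i^{2s}\|u_i\|_1\le\Big(\frac1n\sum_it_i^{8s/3}\Big)^{3/4}\Big(\frac1n\sum_i\|u_i\|_1^4\Big)^{1/4}.$$
Both $8s/3$ and $3s$ are less than $d$, and $h\le2n^{-1/d}\le Cb$. By (7), (8) and Lemma 4, the expected absolute bias is $O(h^{2s}b^s\ln n+n^{-1/2})$.

If the second entry of the maximum determines $h$, this is $O(r_n)$ because $b^s$ decays polynomially. If the first entry does, it is $O(r_n)$ because
$$\frac sd+\frac{2s}{4s+d}+\frac s{2s+d}>\frac{4s}{4s+d}.$$
This proves Theorem 1. It also shows that every error other than that for $\Theta_2$ is $O(r_n)$. ∎

## Appendix B. Proof of Theorem 2: the minimax lower bound

On a cube, let $g(x)=2x_1-1$. On an alphabet, let $g$ take the values $1,-1,0,\dots,0$. Put $G(w)=g(x)g(y)$. The density $1+\theta G$ has uniform marginals, so its mutual information is
$$\Psi(\theta)=\int\phi(1+\theta G)\,dw-\phi(1),\qquad \phi(v)=v\ln v .$$
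The function $\Psi$ is even, because $G$ has a symmetric distribution. For small $\theta\ne0$, we have $|\Psi(\theta)|\asymp\theta^2$ and $\Psi'(\theta)\ne0$. These properties hold for any $\phi$ with $\phi''(1)\ne0$. The proof therefore also applies to $\Theta$, with $G=g$ if $W$ is a single variable.

### A. The first two terms

Let $Z$ be uniform. For a small fixed $\theta>0$, the conditional densities $1+\theta G$ and $1+(\theta+n^{-1/2})G$ have $\chi^2$ divergence $O(1/n)$. Their functionals differ by order $n^{-1/2}$, so Le Cam's two point bound gives the first term.

For the second term we adapt the construction of [8]. Let $h=1/\lceil n^{2/(4s+d)}\rceil$, and divide the continuous coordinates of $(w,z)$ into $h^{-d}$ cubes, indexed by $v$. Fix a nonzero smooth function $\psi$ that is compactly supported in $(0,1)$, odd about $1/2$, and bounded by one. Let $\psi_v$ be the product of its rescaled copies over the coordinates of cube $v$, multiplied by $g$ in each finite coordinate.

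For signs $\sigma_v$ and $\delta=ch^s$ with small $c$, the conditional density
$$p_\sigma=1+\delta\sum_v\sigma_v\psi_v$$
satisfies Assumption 1 and has uniform conditional marginals. Its functional differs from that of $p=1$ by order $\delta^2$. For the uniform mixture over $\sigma$ of the $n$-sample laws, the divergence from the law under $p=1$ satisfies
$$1+\chi^2=\mathbb E_{\sigma,\sigma'}\Big(1+\delta^2\sum_v\sigma_v\sigma_v'\|\psi_v\|_2^2\Big)^n\le\exp\big(n^2\delta^4h^d/2\big)\le e^{c^4/2}.$$
Le Cam's bound gives an error of order $\delta^2\asymp n^{-4s/(4s+d)}$.

### B. The third term

An *$(m,\delta)$-configuration* is a distribution in which $Z$ is supported on $m$ given sites $z_i$, and $p(w|z_i)=1+\theta_iG(w)$ with $\theta_i\in\{0,\pm\delta\}$.

**Lemma 5.** For all large $n$ there is $m\asymp n\ln n$ with the following property. For every small $\delta>0$ and every estimator based on $n$ observations, the error is at least $|\Psi(\delta)|/36$ with probability at least $1/3$ under some $(m,\delta)$-configuration.

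*Proof.* Put
$$L=\lceil2\ln n\rceil,\qquad \Lambda=\frac L{2e^2},\qquad \lambda_*=\frac\Lambda{L^2},\qquad m=\Big\lceil\frac{3n}{\lambda_*}\Big\rceil .$$
Let $\lambda_0,\dots,\lambda_L$ be the extremal points of the Chebyshev polynomial $\mathsf T_L$, mapped affinely onto $[\lambda_*,\Lambda]$. Let $\rho_l$ be the value at zero of the $l$-th Lagrange basis polynomial for these nodes. Then
$$\sum_l\rho_l=1,\qquad \sum_l\rho_l\lambda_l^j=0\quad(1\le j\le L). \tag{10}$$
The signs of the $\rho_l$ alternate, as do the values of $\mathsf T_L$ at its extremal points. Therefore
$$R:=\sum_l|\rho_l|=\mathsf T_L\Big(\frac{L^2+1}{L^2-1}\Big)\le\Big(\frac{L+1}{L-1}\Big)^L\le9 .$$

Independently for each site, assign type $l$ and intensity $\lambda_l$ with probability $|\rho_l|\lambda_*/(R\lambda_l)$. These probabilities sum to at most one. With the remaining probability, assign intensity zero. Under hypothesis $\pm$, a site of type $l$ is *dependent* if $\pm\rho_l>0$. Dependent sites receive $\theta_i=\delta$ or $-\delta$ with equal probabilities, and all other sites receive $\theta_i=0$. The distribution $P_Z$ is proportional to the intensities.

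Let $S$ be the total intensity, and let $S_\pm$ be that of the dependent sites. Their means are $m\lambda_*\sim3n$ and $m\lambda_*\sum_l(\pm\rho_l)_+/R$, and their variances are $O(n\ln n)$. The functional, after subtracting $\phi(1)$, equals $\Psi(\delta)S_\pm/S$. By (10), it concentrates within $o_P(1)|\Psi(\delta)|$ of two values that differ by $|\Psi(\delta)|/R$.

Now observe at each site a Poisson number $N$ of responses, with mean equal to the intensity. Given $N$, their density is $1$ at a site with $\theta_i=0$. At a dependent site it is
$$f_N=\frac12\prod_{j=1}^N(1+\delta G(w_j))+\frac12\prod_{j=1}^N(1-\delta G(w_j)).$$
The difference between the two laws at one site is thus
$$\frac{\lambda_*}{R\,N!}\Big(\sum_l\rho_l\lambda_l^{N-1}e^{-\lambda_l}\Big)(f_N-1).$$
We have $f_0=f_1=1$ and $\int|f_N-1|\le2$. For $N\ge2$, expand the exponential and use (10) to remove all powers up to $L$. The total variation distance at one site is at most
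$$\lambda_*\sum_{\substack{N\ge2,\ r\ge0\\N-1+r>L}}\frac{\Lambda^{N-1+r}}{N!\,r!}\le\lambda_*\sum_{j>L}\frac{(2\Lambda)^j}{j!}\le\lambda_*e^{-L}.$$
Over all sites, the distance is at most $m\lambda_*e^{-L}=o(1)$.

With probability tending to one, there are at least $n$ observations. Given the configuration and the total count, $n$ of them chosen in random order form an i.i.d. sample. Suppose that an estimator violated the lemma. Applying it to this sample and choosing the nearer of the two values would give a test with both error probabilities at most $1/3+o(1)$. This contradicts the total variation bound. ∎

Place the sites in $[0,1]^{d_z}$ at mutual sup distance at least $\Delta=m^{-1/d_z}/2$. Let $\chi$ be smooth, compactly supported in $(-1/2,1/2)^{d_z}$, and equal to one near zero. Extend each configuration by
$$p(w|z)=1+G(w)\sum_i\theta_i\,\chi\Big(\frac{z-z_i}\Delta\Big). \tag{11}$$
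For $\delta=c\Delta^s$ with small $c$, Assumption 1 holds. Lemma 5 gives an error of order $\delta^2\asymp(n\ln n)^{-2s/d_z}$. ∎

## Appendix C. Proof of Theorem 3: the error of the reweighted estimator

Since $d_z>d_w+4s$, we have $4s<d$. By Appendix A, it remains to estimate
$$\Theta_2=\int Q\,dP_Z,\qquad Q(z)=\int a_2(w,z)\,u(w,z)^2\,dw,$$
with mean absolute error $O((n\ln n)^{-2s/d_z})$. Fix
$$\epsilon=\frac14\Big(1-\frac{d_w+4s}{d_z}\Big),\qquad 1<\kappa<\frac{d_z}{4s},\qquad T=\epsilon\ln n .$$
Choose scales $h_j=2^jh_0$, $0\le j\le J$, with $h_0\asymp(nT)^{-1/d_z}$ and $h_J\asymp n^{-(1-\epsilon)/d_z}$. Besides the pilot sample, we use three independent samples: a reserve sample, a source sample for the signed draws, and a sample of queries.

### A. Blocks

Let $N_U$ be the number of pilot observations in an $h_J$-cube $U$. Give each later observation in $U$ an independent uniform label in $\{1,\dots,m_U\}$, where $m_U=\lceil(N_U+1)n^{-\epsilon}\rceil$. Write $\bar Z$ for $Z$ together with its label, and $\bar P$ for its law given the pilot.

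A *block* is an $h_J$-cube with one label. A *level $j$ region* is an $h_j$-cube with one label. There are $O(n^{1-\epsilon})$ blocks, and hence $O(h_j^{-d_z})$ regions at level $j$. Since $\mathbb E(N_U+1)^{-1}\le1/(nP_Z(U))$,
$$\mathbb E\sum_{\text{blocks }V}\bar P(V)^2=\sum_UP_Z(U)^2\,\mathbb E\frac1{m_U}\le n^{\epsilon-1}. \tag{12}$$

Call $\bar z$ *covered* if the reserve observations in its block contain two disjoint stencils for $z$. By Lemma 1(b),
$$\mathbb P(\bar Z\text{ is not covered})\le Cn^{-\epsilon}. \tag{13}$$
Let $\mathcal H$ consist of the pilot sample and the labeled conditioning points of the reserve sample. Given $\mathcal H$, split the integral $\Theta_2$ into its uncovered and covered parts.

### B. The uncovered part

Apply the procedure of Section II to the query sample, with $q=2$ and the smallest base scale not below $n^{-1/d_z}$. Multiply $A_i$ by the indicator $\iota_i$ that query $i$ is not covered. By Lemma 4 with $\beta=4s$, the Cauchy–Schwarz inequality and (13), the expected absolute bias is at most
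$$C\,\mathbb E\frac1n\sum_i\iota_it_i^{2s}\le Cn^{-\epsilon/2}n^{-2s/d_z}.$$
The standard deviation and the sampling error are $O(n^{-(1-d_w/d_z)/2})$. All these terms are $o((n\ln n)^{-2s/d_z})$.

### C. The covered part

For $0\le j<J$ and $1\le r\le n$, put $\pi_{jr}=c_0((j+1)r)^{-\kappa}$. Choose $c_0\in(0,1)$, depending only on $\kappa$, so that $\sum_{j,r}\pi_{jr}\le1/2$.

From the source sample, form independent subsamples with Poisson sizes of means $n\pi_{jr}$. Their total size exceeds $n$ with probability at most $e^{-cn}$, in which case the estimator returns zero. The final estimate is clipped, so we may analyze an unlimited source at an additional cost of $O(e^{-cn})$.

For each $(j,r)$ and each level $j$ region, make a signed draw with parameter $T\pi_{jr}$ from the observations of subsample $(j,r)$ in that region. All draws use independent randomization. Let $\Xi(\bar z)$ be the product, over all $(j,r)$, of the weights of the regions containing $\bar z$. By Lemma 2,
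$$|\Xi(\bar z)|\le e^{T}=n^\epsilon. \tag{14}$$

For a covered $\bar z$, find the first level $j<J$ at which the outcomes in its region contain two disjoint stencils for $z$. Use these stencils and set $t(\bar z)=h_j$. If every level fails, use two reserve stencils and set $t(\bar z)=h_J$.

For a covered query $i$, compute $F_i$ from (4) with $q=2$, $k=1$ and scale $t(\bar Z_i)$, and put $\tilde F_i=\Xi(\bar Z_i)F_i$. For an uncovered query, put $\tilde F_i=0$. The estimate of the covered part is $n^{-1}\sum_i\tilde F_i$.

### D. Bias of the covered part

Condition on $\mathcal H$. For fixed $\bar z$, the draws in $\Xi(\bar z)$ come from different subsamples and are independent. By Lemma 2 and Fubini's theorem, expectation with weight $\Xi(\bar z)$ equals expectation under a probability law $\mathbb P^*$ for their outcomes.

Under $\mathbb P^*$, the outcomes are independent. Outcome $(j,r)$ in a region $V$ is empty with probability
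$$\vartheta_{jr}\le\frac1{\pi_{jr}^2\,nT\bar P(V)},$$
and is otherwise an observation from the true law conditioned on $V$. In particular, the responses retain their conditional densities $p$. Thus (8) gives, for covered $\bar z$,
$$\big|\mathbb E[\tilde F_i\mid\mathcal H,\bar Z_i=\bar z]-Q(z)\big|\le C\,\mathbb E^*t(\bar z)^{2s}. \tag{15}$$

Fix a level $j$ region $V$ of positive mass. We have $\vartheta_{jr}\le1/2$ for all
$$r\le y:=\frac{(c_0^2\,nT\bar P(V)/2)^{1/(2\kappa)}}{j+1},$$
and $y\le n$ for large $n$. The number $N_V^*$ of nonempty outcomes therefore stochastically dominates $\mathrm{Bin}(\lfloor y\rfloor,1/2)$. Hence $\mathbb E^*(N_V^*+1)^{-1}\le2/y$.

Given their number, these outcomes are i.i.d. By Lemma 1(b), level $j$ fails for a query drawn from $\bar P(\cdot|V)$ with probability at most $4D/y$. Sum over the $O(h_j^{-d_z})$ regions and use concavity:
$$\int\mathbb P^*(\text{level }j\text{ fails for }\bar z)\,d\bar P(\bar z)\le\frac{C(j+1)}{(nT)^{1/(2\kappa)}}\sum_V\bar P(V)^{1-1/(2\kappa)}\le C(j+1)2^{-jd_z/(2\kappa)}.$$
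If $t(\bar z)=h_{j+1}$, then level $j$ has failed. The integral of (15) over covered points is therefore at most
$$Ch_0^{2s}\Big(1+\sum_{j\ge0}(j+1)2^{j(2s-d_z/(2\kappa))}\Big)\le C(n\ln n)^{-2s/d_z},$$
where the series converges by the choice of $\kappa$.

### E. Variance of the covered part

We return to the actual law, still conditioning on $\mathcal H$. Given all conditioning points, labels and random choices, the responses are independent with conditional densities $p$. Lemma 3 with $k=1$, together with (14), gives
$$\mathbb E[\tilde F_i^2\mid\mathcal H,\bar Z_i]\le Cn^{2\epsilon}h_0^{-d_w}.$$

Restrictions of a Poisson sample to distinct blocks are independent, and so are the reserve responses in those blocks. Hence $\tilde F_1$ and $\tilde F_2$ are conditionally independent given $\bar Z_1,\bar Z_2$ in different blocks. Moreover, the conditional mean of each depends only on its own query. Consequently,
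$$\operatorname{Var}\Big(\frac1n\sum_i\tilde F_i\,\Big|\,\mathcal H\Big)\le Cn^{2\epsilon}h_0^{-d_w}\Big(\frac1n+\sum_{\text{blocks }V}\bar P(V)^2\Big).$$
By (12), the expectation of this bound is at most
$$Cn^{3\epsilon-1}(n\ln n)^{d_w/d_z}=o\big((n\ln n)^{-4s/d_z}\big).$$
Parts B, D and E together prove the theorem. ∎

## Appendix D. Proof of Theorem 4: heavy tails

### A. Upper bounds

Partition $\mathbb R^{d_z}$ into unit cubes indexed by $v\in\mathbb Z^{d_z}$. Let $\pi_v$ be the mass of cube $v$ and $N_v$ its sample count. Let $I_v$ be the conditional mutual information given that $Z$ lies in this cube. Then $I(X;Y|Z)=\sum_v\pi_vI_v$, and the $I_v$ are uniformly bounded.

Apply the estimator of Corollary 1 in each occupied cube, and put $\hat I=\sum_v(N_v/n)\hat I_v$. With $r_0=r_1=1$, conditioning on the counts gives
$$\mathbb E|\hat I-I(X;Y|Z)|\le Cn^{-1/2}+C\sum_v\mathbb E\Big[\frac{N_v}n\,r_{N_v}\Big]. \tag{16}$$
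For $0<\tau<\tau_*$, Jensen's and Hölder's inequalities yield
$$\sum_v\mathbb E\Big(\frac{N_v}n\Big)^{1-\tau}\le\sum_v\pi_v^{1-\tau}\le\Big(\sum_v\pi_v(1+\|v\|_\infty)^\alpha\Big)^{1-\tau}\Big(\sum_v(1+\|v\|_\infty)^{-\alpha(1-\tau)/\tau}\Big)^\tau\le C,$$
because $\alpha(1-\tau)/\tau>d_z$.

In case (a), choose $\tau\in(\varrho,\tau_*)$. Since $r_m$ has order $m^{-\varrho}$ or $(m\ln m)^{-\varrho}$, we have $r_m\le Cr_n(n/m)^\tau$ for $1\le m\le n$. Thus (16) is $O(r_n)$. In case (b), $r_m\le Cm^{-\tau}$, so (16) is $O(n^{-\tau})$. The median of five copies converts both bounds to root mean square error.

### B. Lower bounds

The distributions of Appendix B extend to $\mathbb R^{d_z}$ and satisfy the moment condition. Hence $\mathcal R_{n,\alpha}\ge c\,r_n$.

For the tail term, put $\mu=c_1(n\ln n)^{-\tau_*}$ and $n'=\lceil2n\mu\rceil$, so that $n'\to\infty$. Apply Lemma 5 with sample size $n'$, which gives $m\le C\mu n\ln n$. Place the sites at nonzero lattice points of norm at most $Cm^{1/d_z}$. Use (11) with $\Delta=1$ and a small constant $\delta$.

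Give the configuration total mass $\mu$, and put the remaining mass at $z=0$, where $p=1$. For small $c_1$,
$$\mathbb E\|Z\|_\infty^\alpha\le C\mu(\mu n\ln n)^{\alpha/d_z}=Cc_1^{1+\alpha/d_z}\le B .$$
The conditional mutual information of this mixture is $\mu$ times that of the configuration.

A sample of size $n$ from the mixture can be simulated from $n'$ observations of the configuration, except with probability $\mathbb P(\mathrm{Bin}(n,\mu)>n')=o(1)$. By Lemma 5, every estimator therefore has error at least $\mu|\Psi(\delta)|/36$ with probability at least $1/3-o(1)$ under some such mixture. Hence $\mathcal R_{n,\alpha}\ge c(n\ln n)^{-\tau_*}$. ∎
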